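# The Price of Not Knowing the Crowds in the Bandit Survey Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

A platform that sends a multiple-choice question to several crowds does not know which of them can answer it. It may not even know what kinds of crowds to expect. We determine the cost of this second kind of ignorance in the bandit survey problem. Let $T$ be the cost of the best algorithm that knows all response distributions, but not which crowd has which. At a constant error rate, the best cost that can be guaranteed without this knowledge is $\tilde O(T)$ for two options, $\Theta(T^{3/2})$ for three, $T^2/\log T$ up to a $\log\log T$ factor for four, and $\Theta(T^2)$ for five or more. The guarantees do not depend on the number of crowds.

Our algorithm prefers crowds that look unlike those it has already paid for. With three options, every index rule is polynomially worse. These results follow from a general theorem on multi-armed testing: the price of not knowing the instance is a capacity of the boundary of the null hypothesis.

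## 1 Introduction

Crowdsourcing platforms make up for unreliable workers by buying several answers to each question. Abraham, Alonso, Kandylas and Slivkins [AAKS13] formalized the choice of whom to ask as the *bandit survey problem*. They worked without a prior on the crowds. They reported that the problem is much harder with more than two options, and they left open how to use experience from related microtasks. We show that these points are linked: the number of options determines how much prior knowledge can be worth.

**Two kinds of ignorance.** Experience may tell a platform what population of crowds to expect. Since quality depends on the microtask, it need not tell which crowd is the useful one this time. Knowing the population can still help a great deal.

Suppose $k-1$ crowds answer with probabilities $(0.4,0.4,0.2)$, and one answers with $(0.45+\epsilon,0.45-\epsilon,0.1)$. Hunting for the largest gap between the top two options takes about $k/\epsilon^2$ answers. An algorithm that knows the population looks for the crowd that rarely picks the third option, and needs $O(k+1/\epsilon^2)$. The third frequency says nothing about the contest between the first two options, but it reveals whom to ask. We call such a feature the crowd's *style*.

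**Our model.** We use the model of [AAKS13] with uniform costs. There are $n$ options and $k$ crowds. In each round the algorithm picks a crowd $i$ and receives an independent sample from its response distribution $D_i$. Let $C_y$ be the set of distributions under which $y$ is a most probable option. An *instance* is a tuple $D=(D_1,\dots,D_k)$ that lies in $C_{x^*}^k$ for exactly one option $x^*$, the correct answer. Individual crowds may have ties.

Fix $\delta\le 1/16$ and put $L=\ln(1/\delta)$. An algorithm is *$\delta$-correct* if, for every $y$ and every tuple in $C_y^k$, it outputs an option other than $y$ with probability at most $\delta$. By continuity, this is the same as having error rate at most $\delta$ on all instances without ties.

**The informed benchmark.** Let $\mathrm{cost}(\mathcal A|D)$ be the expected number of rounds of algorithm $\mathcal A$ when the crowds are presented in uniformly random order. Define
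$$\mathrm{OPT}(D)=\inf\{\mathrm{cost}(\mathcal A|D):\ \mathcal A\text{ is $\delta$-correct}\}.$$
The benchmark may tailor both its crowd selection and its stopping rule to $D$. It lacks only the identities of the crowds. This is the standard order-oblivious notion of instance optimality [ABC17, CL16]. The benchmarks of [AAKS13] also know the identities, so adding useless crowds does not raise their cost, and no guarantee against them can be independent of $k$.

**Our approach: charge for look-alikes.** We do not know which style marks a useful crowd. However, even the benchmark cannot study a crowd without paying for all crowds that resemble it. So we may abandon a crowd once its look-alikes have used up the benchmark's budget. Our cost is then that budget times the effective number of styles.

**Our contributions.** Define $\pi_n(\tau)$ as follows.

| $n$ | $2$ | $3$ | $4$ | $\ge5$ |
|---|---|---|---|---|
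| $\pi_n(\tau)$ | $\log\tau\,\log\log\tau$ | $\sqrt\tau$ | $\tau/\log\tau$ | $\tau$ |

**Theorem 1.** *Let $\tau\ge4$ range over powers of two. All constants depend only on $n$.*

*(a) A single $\delta$-correct algorithm has cost $O(L\tau\,\pi_n(\tau))$ for every $\tau$, every $k$ and every instance with $\mathrm{OPT}(D)\le L\tau$.*

*(b) Let $n\ge3$ and let $\tau$ be large enough. Every $\delta$-correct algorithm has cost $\Omega(L\tau\,\pi_n(\tau))$ on some instance with $\mathrm{OPT}(D)\le L\tau$. For $n=4$ this lower bound is divided by $\log\log\tau$.*

The bounds match up to constants for $n=3$ and $n\ge5$, uniformly in $\delta$. We claim no tightness for $n=2$. We also prove the following.

**(1)** An explicit formula gives the benchmark on every instance, up to logarithmic factors (Theorem 3).

**(2)** For general multi-armed testing, the price of not knowing the instance is the *diversity* of the boundary of the null hypothesis, up to logarithmic factors (Theorems 8 and 13). For example, it is $\Theta(\sqrt\tau)$ for detecting a Gaussian arm with positive mean when the variances are unknown. If the crowds come in a bounded number of types, our algorithm is within logarithmic factors of the benchmark for every $n$.

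**(3)** Rules that score each crowd by its own answers need nearly quadratic cost already for three options (Theorem 11). To reach the exponent $3/2$, the scores must depend on more than that.

**Preliminaries and notation.** We eliminate each wrong option separately, which leads to the following *refutation problem*.

Let $\mathcal P$ be a family of distributions with the Hellinger distance, $d(P,Q)^2=\int(\sqrt{dP}-\sqrt{dQ})^2\le2$. Recall that $d^2\le\mathrm{KL}$. Fix a closed *null set* $C\subset\mathcal P$ with a compact *boundary* $B\subseteq C$. Write $g(P)=d(P,C)$, $g_i=g(D_i)$ and $d_{ij}=d(D_i,D_j)$. We assume the following for some integer $K\ge1$, on which our constants may depend.

- **(A1)** Some estimator $X\in\mathcal P$ based on $N$ samples from $P$ satisfies $\Pr[d(X,P)>\rho]\le e^{-N\rho^2/K}$ whenever $N\rho^2\ge K$.
- **(A2)** For every $P$ there is $Q\in C$ with $\mathrm{KL}(P,Q)\le K g(P)^2$.
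- **(A3)** $d(P,B)=g(P)$ for every $P\notin C$.

The Appendix verifies these assumptions for $C=C_y$.

A *test* samples the crowds adaptively and may reject. It is *valid* if it rejects with probability at most $\delta$ on every tuple in $C^k$. For $D\notin C^k$, let $\mathrm{OPT}_C(D)$ be the infimum cost of valid tests that reject the randomly ordered $D$ with probability at least $3/4$. A $\delta$-correct algorithm gives a valid test for $C_y$: reject when the output is not $y$. Hence
$$\mathrm{OPT}_{C_y}(D)\le \mathrm{OPT}(D)\qquad\text{for all }y\ne x^*.\tag{1}$$

Let $N_i$ be the number of answers bought from crowd $i$. We use the chain rule for adaptive sampling (see [KCG16]): for an algorithm with boundedly many rounds, the KL divergence between its transcripts under tuples $D$ and $Q$ is $\sum_i\mathbb E_D[N_i]\,\mathrm{KL}(D_i,Q_i)$. The random order is treated as part of the transcript.

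A *level* is a power of two $t\ge1$, and its *radius* is $r_t=t^{-1/2}$. Sums over $t$ range over levels. If $g_i>0$, let $t_i$ be the first level with $r_t\le g_i$. Then $t_i\le 2/g_i^2$. We write $\log$ for $\log_2$.

**Map of the paper.** Section 2 gives two subroutines. Section 3 characterizes the benchmark. Section 4 presents our algorithm and compares it with index rules. Section 5 proves the general lower bound, and Section 6 derives Theorem 1. Related work and open questions are in Sections 7 and 8.

## 2 A warm-up: procedures for a single crowd

Both procedures use fresh answers in every call.

**Locating a crowd.** Given a top level $\tau$, put $\Lambda=1+\ln\log(2\tau)$ and
$$\lambda(t)=\min\{\log(4t),\ \log(2\tau/t),\ \Lambda\}\ \ge1\qquad\text{for real }t\in[\tfrac12,\tau].$$
$\mathrm{Locate}(j,t)$ applies the estimator to $\lceil 8Kt\lambda(t)\rceil$ answers of crowd $j$. By (A1), its output $X_{j,t}$ satisfies
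$$\Pr[d(X_{j,t},D_j)>x\,r_t]\le e^{-8\lambda(t)x^2}\qquad(x\ge1).\tag{2}$$
Call crowd $j$ *accurate* if $d(X_{j,t},D_j)\le r_t$ at all levels $t\le\tau$. Summing separately over the three terms of the minimum gives $\sum_{t\le\tau}e^{-8\lambda(t)}<0.001$. So a crowd is accurate with probability at least $0.999$.

**Confirming that a crowd is outside $C$.** Suppose $\mathrm{Confirm}(j,t)$ is the $m$-th call to this procedure in a run. It has stages $\ell=0,\dots,\ell^*$, where $\ell^*$ is the least integer with $16^{\ell^*}\ge\ln(2m^2/\delta)$. Stage $\ell$ computes an estimate $X$ from $2^{11}K16^\ell t$ answers. The call stops and *fails* if $g(X)\le(1+2^{-\ell})r_t/4$. It *succeeds* if it passes every stage. Slowly falling thresholds of this kind come from Grossman and Moshkovitz [GM20].

**Lemma 2.** *(a) If $D_j\in C$, the call succeeds with probability at most $\delta/(2m^2)$. (b) If $g_j\ge r_t$, it succeeds with probability at least $0.999$. (c) It always costs $O(t(L+\ln m))$, and $\mathbb E[\text{cost}\cdot 1_{\text{fail}}]=O(t)$.*

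*Proof.* For (a), success requires an estimation error above $r_t/4$ in the last stage. By (A1) this has probability at most $\exp(-128\cdot16^{\ell^*})$.

Call stage $\ell$ *bad* if its error exceeds $2^{-\ell}r_t/16$. This has probability at most $\exp(-8\cdot4^\ell)$. If $g_j\ge r_t$ and no stage is bad, the call succeeds. This proves (b).

The first part of (c) is a geometric sum. For the second, suppose the call passes stage $\ell$ and fails stage $\ell+1$. Then the two estimates of $g_j$ differ by more than $2^{-\ell}r_t/8$, so one of the two stages is bad. Failures therefore contribute $O(t)+\sum_\ell O(16^\ell t)\exp(-8\cdot4^\ell)=O(t)$. ∎

Every test we construct rejects exactly when a call to Confirm succeeds. By Lemma 2(a), all of them are valid.

## 3 The informed benchmark

For a crowd $i$ with $g_i>0$, define
$$w_{ij}=\frac1{\max(g_i^2,\,d_{ij}^2)}\ \ge\ \frac12 .$$
This is roughly what a search for $i$ must spend on $j$. For a distribution $q$ over such crowds, let $g(q)=\min\{g_i:q_i>0\}$ and
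$$S(q)=\sum_j\max_i q_iw_{ij},\qquad \Phi_C(D)=\min_q\Big(S(q)+\frac{L}{g(q)^2}\Big).$$

**Theorem 3.** *For every $D\notin C^k$, with $\Phi=\Phi_C(D)$,*
$$\Omega(\Phi)\le\mathrm{OPT}_C(D)\le O(\Phi\log^2(2\Phi)).$$
*In the bandit survey problem the same bounds hold for $\mathrm{OPT}(D)$, with $\Phi=\max_{y\ne x^*}\Phi_{C_y}(D)$.*

### 3.1 Analysis: lower bound

The key fact is that every algorithm pays for look-alikes.

**Lemma 4.** *For any algorithm run on a randomly ordered tuple, and all crowds $i,j$,*
$$\mathbb E[N_j]\ge\tfrac1{16}\,\mathbb E[\min(N_i,\,1/d_{ij}^2)].$$

*Proof.* Write $d=d_{ij}$. If $d=0$, the claim follows by symmetry. Otherwise let $s=\lfloor1/d^2\rfloor+1$. Fix the algorithm's random bits, and the positions and answer sequences of all other crowds. Two equally likely worlds remain, which differ by exchanging $i$ and $j$.

For $0\le\ell<s$, let $E_\ell$ be the set of sequences of $\ell$ answers from the pair after which the algorithm asks the pair again. Such a sequence determines the position asked next. Let $p$ be its likelihood in the world where that position holds $i$, and $p'$ its likelihood in the other world. Among the first $s$ queries to the pair, the expected numbers that go to $i$ and to $j$ are
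$$e_i=\tfrac12\sum_\ell\int_{E_\ell}p,\qquad e_j=\tfrac12\sum_\ell\int_{E_\ell}p'.$$
Put $e=e_i+e_j=\mathbb E[\min(N_i+N_j,s)]$ and $h_\ell=\int_{E_\ell}(\sqrt p-\sqrt{p'})^2$.

The integrand of $h_\ell$ is symmetric in the two worlds. Appending one answer and integrating over it increases the integrand by exactly $d^2\sqrt{pp'}\le d^2(p+p')/2$. Every sequence in $E_{\ell+1}$ extends one in $E_\ell$, and $h_0=0$. Hence $h_\ell\le d^2e$, and
$$\textstyle\sum_\ell h_\ell\le(s-1)d^2e\le e.$$
By Cauchy–Schwarz, $\sum_\ell h_\ell\ge2e-4\sqrt{e_ie_j}$. So $e\le4\sqrt{e\,e_j}$, that is, $e_j\ge e/16$. Now average over what was fixed. ∎

Call $G=\sum_iN_ig_i^2$ the *evidence* collected in a run.

**Lemma 5.** *Let $0<\gamma\le1$. If an algorithm has cost $T$ and $\Pr[G>\gamma L]\ge1/4$, then $\Phi_C(D)\le144\,T/\gamma$.*

*Proof.* Let $I=\{i:g_i^2\ge\gamma L/(16T)\}$. The crowds outside $I$ contribute at most $\gamma L/16$ to $\mathbb E[G]$. By Markov's inequality, with probability at least $1/8$ the crowds in $I$ contribute at least $\gamma L/2\ge\gamma$. So the numbers $a_i=\mathbb E[\min(1,N_ig_i^2)]$ satisfy $\sum_{i\in I}a_i\ge\gamma/8$.

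Since $\min(N_i,1/d_{ij}^2)\ge\min(1,N_ig_i^2)\,w_{ij}$, Lemma 4 gives $\mathbb E[N_j]\ge\frac1{16}\max_{i\in I}a_iw_{ij}$. Take $q$ proportional to $(a_i)_{i\in I}$ and sum over $j$. This gives $S(q)\le128\,T/\gamma$. Also $L/g(q)^2\le16\,T/\gamma$. ∎

*Proof of the lower bound in Theorem 3.* Take a valid test that rejects $D$ with probability at least $3/4$, and let $\gamma=1/(4K)$. Cut the test off after $H$ rounds, or just before a query that would push $G$ above $\gamma L$. Let $p$ be the probability that it rejects $D$ before being cut off.

Choose $Q_i\in C$ for each $D_i$ by (A2). On $Q$ the rejection probability is at most $\delta$. The chain rule and data processing give
$$pL-\ln2\le K\gamma L=L/4,$$
so $p\le1/2$. Letting $H\to\infty$ shows that $\Pr[G>\gamma L]\ge1/4$. Apply Lemma 5, and use (1) for the survey problem. ∎

At a constant error rate, the bound holds even for algorithms that need not be correct on other instances.

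**Lemma 6.** *Let $\delta=1/16$. Suppose an algorithm answers correctly with probability at least $15/16$ when both the crowds and the options of $D$ are relabeled uniformly at random. Then its expected cost is $\Omega(\Phi_{C_y}(D))$ for every $y\ne x^*$.*

*Proof.* Make the relabeling of the options part of the algorithm. Obtain $Q_i$ from $D_i$ by replacing $u=D_i(x^*)$ and $v=D_i(y)$ by their average. On $Q$ the outputs $x^*$ and $y$ are equally likely, so $x^*$ has probability at most $1/2$. Moreover,
$$\mathrm{KL}(D_i,Q_i)\le\frac{(u-v)^2}{u+v}\le2(\sqrt u-\sqrt v)^2\le4g_i^2,$$
where the last step is inequality (4) of the Appendix. Cut the algorithm off as above, with $\gamma L=1/128$. By Pinsker's inequality, on $D$ it outputs $x^*$ before the cutoff with probability at most $5/8$. So $\Pr[G>\gamma L]\ge1/4$, and Lemma 5 applies. ∎

### 3.2 Analysis: upper bound

Fix $q$, and use the top level $\tau=\max\{t_i:q_i>0\}$. The *informed test* repeats the following pass until it rejects.

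For each crowd $j$, draw $u_j$ uniformly from $[0,1]$ and form the list $Z_j=\{i:u_j<q_i\}$. Then, for $t=1,2,4,\dots$ and while $Z_j$ is nonempty:

1. Call $\mathrm{Locate}(j,t)$. Delete every $i$ with $d(X_{j,t},D_i)>r_t$ from $Z_j$.
2. If some remaining $i$ has $t_i=t$, call $\mathrm{Confirm}(j,t)$ and delete every such $i$.

This test uses the list of distributions, but not their assignment to crowds.

**Lemma 7.** *The informed test rejects $D$ almost surely. For the optimal $q$ its cost is $O(\Phi\log^2(2\Phi))$. If $q$ is concentrated on one crowd $i$, its cost is $O\big(L\tau+\sum_jw_{ij}\lambda(w_{ij})\big)$.*

*Proof.* With probability at least $1-1/e$, some crowd $i$ has $i\in Z_i$. If the first such crowd is accurate, it is submitted to Confirm at level $t_i$. So each pass rejects with probability at least $1/2$, whatever happened before.

Condition on a nonempty initial list $Z_j$, and let $W_j=\max_{i\in Z_j}w_{ij}\le\tau$. Suppose $j$ reaches a level $t>8W_j$. Then some $i\in Z_j$ has $t_i\ge t$ and $d(X_{j,t/2},D_i)\le r_{t/2}$. Since $1/g_i^2\ge t/2>w_{ij}$, we have $d_{ij}=w_{ij}^{-1/2}\ge W_j^{-1/2}$. So the error of $X_{j,t/2}$ exceeds $W_j^{-1/2}/2$. By (2) this has probability at most $e^{-t/W_j}$.

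Apart from a successful Confirm, level $t$ costs $O(t\lambda(t))$ in expectation. Also $\lambda(t)\le\lambda(W_j)+|\log(t/W_j)|$. Summing over levels, crowd $j$ costs $O(W_j\lambda(W_j))$. The total cost is therefore
$$O\big(\sigma+L\tau+\tau\,\mathbb E[\ln m]\big),\qquad \sigma=\textstyle\sum_j\mathbb E[W_j\lambda(W_j)],$$
where $m$ is the number of calls to Confirm and empty lists contribute zero.

If $q$ is concentrated on $i$, then $W_j=w_{ij}$. Every Confirm then follows a Locate of cost at least $\tau$, so $\tau\,\mathbb E[m]=O(\sigma)$. This proves the last claim.

In general, $\Pr[W_j\ge x]\le\max_iq_iw_{ij}/x$, and $W_j\in[\frac12,\tau]$ for nonempty lists. Integrating gives $\sigma=O(S(q)\log^2(2\tau))$. Finally, $\mathbb E[m]=O(\sigma)$, and $L\tau\le2\Phi$ for the optimal $q$. ∎

For the survey problem, run the informed test for each $y\ne x^*$ and output $x^*$ once all have rejected. This algorithm is $\delta$-correct, which completes the proof of Theorem 3. If the benchmark must also halt on all other instances, run our algorithm alongside it, each with error $\delta/2$. Only constants change.

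## 4 Crowd selection against the informed benchmark

For a set $Y\subseteq\mathcal P$, define its *diversity at level $t$* by
$$\mathrm{Div}_t(Y)=\sup_{M;\ P_1,\dots,P_M\in Y}\ \Big(\frac1{M^2}\sum_{a,b}\frac1{1+t\,d(P_a,P_b)^2}\Big)^{-1}.$$
This is the effective number of styles in $Y$ that can be told apart with $t$ answers. Equivalently, $\mathrm{Div}_t(Y)/t$ is the capacity of $Y$ for the kernel $1/(d^2+1/t)$. We have $1\le\mathrm{Div}_t\le\mathrm{Div}_{2t}\le2\,\mathrm{Div}_t$, and $\mathrm{Div}_t(Y)\le|Y|$.

### 4.1 The crowd-selection algorithm

Our test, called **Toll**, runs in phases with top levels $\tau=1,2,4,\dots$. Phase $\tau$ has budget $T=L\tau$. It puts the crowds in a fresh random order and examines the first $\min(k,\lceil T\rceil)$ of them, one at a time.

Crowd $j$ starts with toll $0$. For $t=1,2,4,\dots,\tau$, until $j$ is discarded:

1. Call $\mathrm{Confirm}(j,t)$. If it succeeds, reject and stop.
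2. Call $\mathrm{Locate}(j,t)$. Discard $j$ if $d(X_{j,t},B)>2r_t$, or if $d(X_{j,t},X_{j,s})>2r_s$ for some level $s<t$.
3. Add $t$ to the toll for each earlier crowd $i$ of this phase that passed level $t$ and has $d(X_{i,t},X_{j,t})\le6r_t$. Discard $j$ if its toll exceeds $T$. Otherwise $j$ *passes* level $t$.

**The survey algorithm.** Run one copy of Toll for each null set $C_y$, giving the copies one query each in turn. When $n-1$ copies have rejected, output the remaining option. This is $\delta$-correct, because an error requires the copy for the correct option to reject. Its cost is at most $n$ times the sum of the costs of the copies with $y\ne x^*$.

### 4.2 Analysis: upper bounds

Let $\Delta_t=\min\{\mathrm{Div}_t(B),\mathrm{Div}_t(\{D_1,\dots,D_k\})\}$. With $\lambda$ taken for top level $\tau$, put
$$R(\tau)=\sum_{t\le\tau}\lambda(t)\Delta_t\ \le\ \Delta_\tau\,\Lambda\log(2\tau).$$

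**Theorem 8.** *If $\Phi_C(D)=O(L\tau)$, and in particular if $\mathrm{OPT}_C(D)\le L\tau$, then Toll rejects $D$ almost surely and has cost $O(L\tau\,R(\tau))$.*

We first show that few crowds pass each level, and then that a useful crowd gets through.

**Lemma 9.** *Let $A_t$ be the set of crowds that pass level $t$ in a phase with budget $T$. Then $\mathbb E|A_t|\le100\,(T/t)\,\Delta_t$.*

*Proof.* Let $i$ precede $j$ in $A_t$, and put $\rho=d(X_{i,t},X_{j,t})$. Let $s\le t$ be the largest level with $\rho\le2r_s$; level $1$ always qualifies. By step 2, $d(X_{i,s},X_{j,s})\le6r_s$, so $i$ adds $s$ to the toll of $j$. Either $s=t$ or $s>2/\rho^2$. In both cases $s\ge t/(1+t\rho^2)$. The toll of $j$ is at most $T$, so
$$\sum_{i\in A_t\text{ before }j}\frac1{1+t\,d(X_{i,t},X_{j,t})^2}\le\frac Tt .\tag{3}$$

Fix a set $Y$. Let $A'$ consist of those $j\in A_t$ for which $X_{j,t}$ is within $2r_t$ of some $P_j\in Y$. For $i,j\in A'$ the triangle inequality gives
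$$1+t\,d(X_{i,t},X_{j,t})^2\le33\,(1+t\,d(P_i,P_j)^2).$$
Hence, by (3),
$$\sum_{i,j\in A'}\frac1{1+t\,d(P_i,P_j)^2}\le|A'|\Big(1+\frac{66T}t\Big).$$
By the definition of diversity, $|A'|\le67\,(T/t)\,\mathrm{Div}_t(Y)$.

For $Y=B$, step 2 ensures $A'=A_t$. For $Y=\{D_1,\dots,D_k\}$, each crowd in $A_t\setminus A'$ has estimation error above $2r_t$. There are no such crowds for $t=1$. For $t>1$, their expected number is at most $e^{-8}\,\mathbb E|A_{t/2}|$ by (2). The claim follows by induction on $t$. ∎

**Lemma 10.** *There is a constant $c_0\ge1$ such that a phase with $T\ge c_0\Phi_C(D)$, once started, rejects with probability at least $15/16$.*

*Proof.* Let $q$ attain $\Phi=\Phi_C(D)$. Generate the order by sorting independent rate-one exponential variables $u_j$. Let $I$ minimize $u_i/q_i$ over the support of $q$. The minimum is exponential with mean $1$. Note that $t_I\le\tau$, since $1/g_I^2\le\Phi/L\le\tau$.

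Put $V=\sum_{j\text{ before }I}w_{Ij}$. Given $I=i$ and $u_i=u$, every other $u_j$ is an exponential conditioned to exceed some value. So $j$ precedes $i$ with probability at most $u$, and
$$\mathbb E[V\mid I=i,\,u_i=u]\le u\sum_jw_{ij}\le\frac u{q_i}\,S(q).$$
Thus $\mathbb E[V]\le\Phi$. Since $w_{ij}\ge1/2$, at most $2V$ crowds precede $I$.

Draw all estimates $X_{j,t}$ in advance, independently of the order, and let
$$U=\sum_{j\text{ before }I}\ \sum_{t<t_I}t\cdot1\{d(X_{j,t},D_I)\le7r_t\}.$$
Fix the order and a crowd $j$. Levels $t<t_I$ with $d_{Ij}\le14r_t$ have $t\le196\,w_{Ij}$, so together they contribute $O(w_{Ij})$. At the other levels, the indicator requires an error above $d_{Ij}/2$. By (2) this has probability at most $\exp(-2t\,d_{Ij}^2)$. These levels contribute $O(1/d_{Ij}^2)$ in expectation, and also at most $t_I\le2/g_I^2$. Hence $\mathbb E[U]=O(\mathbb E[V])=O(\Phi)$.

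For large $c_0$, Markov's inequality shows that with probability at least $0.99$ we have $2V<T$, $U\le T$, and $I$ is accurate. Assume this event, and that the phase does not reject earlier. Then $I$ is examined.

At each level $t<t_I$ we have $g_I<r_t$. By (A3) and accuracy, $I$ survives step 2. Its toll is at most $U$, so it survives step 3. It therefore reaches level $t_I$, where Confirm succeeds with probability at least $0.999$. ∎

*Proof of Theorem 8.* In phase $\tau$, level $1$ is visited at most $\lceil T\rceil$ times, and each level $t>1$ is visited $|A_{t/2}|$ times. Apart from a successful Confirm, a visit costs $O(t\lambda(t))$ in expectation. By Lemma 9 the total is $O(L\tau R(\tau))$.

At most $O(L\tau^2)$ calls to Confirm occur up to the end of this phase. So a successful call costs $O(\tau(L+\log\tau))$. This is also $O(L\tau R(\tau))$, because $R(\tau)\ge\log(2\tau)$.

Doubling $\tau$ at most doubles each $\lambda(t)$, and adds one term $\Delta_{2\tau}\le2\Delta_\tau$ to $R$. So $R(\tau)\le R(2\tau)\le4R(\tau)$, and the bound on the cost of a phase grows by a factor between $2$ and $8$. Once $T\ge c_0\Phi$, each further phase is reached with conditional probability at most $1/16$, by Lemma 10. Summing the two geometric series proves the theorem. ∎

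### 4.3 Analysis: lower bound for index rules

An *index rule* scores each crowd by a fixed function of that crowd's own answers and a private random seed, and asks the crowd with the highest score. Ties are broken by independent uniform priorities, drawn once. The function may depend on $k$, $\delta$ and any other fixed parameters. Examples are the VirtUCB algorithm of [AAKS13] with a constant confidence parameter, and the Gittins rule for any i.i.d. prior.

**Theorem 11.** *Let $n=3$, $k\ge2$ and $0<\epsilon\le1/30$. Combine any index rule with any stopping rule so that the pair is $\delta$-correct. There is an instance on which the pair costs $\Omega(k/\epsilon^2)$, while our survey algorithm costs $\tilde O(k+L/\epsilon^2)$.*

For constant $\delta$ and $k\approx1/\epsilon^2$, the index rule thus costs $\tilde\Omega(\mathrm{OPT}^2)$.

*Proof.* Let $P=(0.4,0.4,0.2)$, $Q=(0.45,0.45,0.1)$ and $s=\lfloor1/(640\epsilon^2)\rfloor$. A crowd's *key* is the pair (score, priority), ordered lexicographically. Its *floor* is the least of its keys after $0,\dots,s-1$ answers.

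Suppose a $P$-crowd has a higher floor than an independent $Q$-crowd with probability at least $1/2$. Otherwise exchange $P$ and $Q$ in what follows. The *null tuple* has $k-1$ copies of $P$ and one special crowd $Q$. The *real instance* adds $(\epsilon,-\epsilon,0)$ to the special crowd. The KL divergence per answer of this crowd is at most $5\epsilon^2$. So we can couple the two runs to have the same seeds, the same answers from the other crowds and, with probability at least $15/16$, the same first $s$ special answers.

In the null tuple, the fraction of other crowds whose floor exceeds the special crowd's has mean at least $1/2$. So it is at least $1/4$ with probability at least $1/3$. Hence, with probability at least $\frac13-\frac1{16}-2\delta>\frac18$, all of the following hold:

- this fraction is at least $1/4$;
- the first $s$ special answers agree;
- the null run does not output option $1$;
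- the real run does not output option $2$ or $3$.

On this event the real run cannot stop before buying $s$ special answers, since the null run would then give the same output. To buy them, it must choose the special crowd while its key equals its floor. At that moment every crowd with a higher floor has given at least $s$ answers. So the cost is at least $(k-1)s/32$.

For the upper bound, concentrate $q$ on the special crowd. This gives $\Phi_{C_y}=O(k+L/\epsilon^2)$ for both wrong options $y$. Apply Theorem 8 with $\Delta_t\le2$. ∎

## 5 A lower bound for all algorithms

Call $P\in B$ *exposed* if for every $r\in(0,1]$ there is $P'$ with $\mathrm{KL}(P,P')\le r^2$ and $g(P')\ge r/K$. We hide one useful crowd behind one of many exposed styles.

**Lemma 12.** *Let $\tau$ be a level. Let $P_1,\dots,P_M$ be exposed points whose distances $\rho_{ab}=d(P_a,P_b)$ satisfy*
$$\max_a\sum_b\frac{\min\{\log(2+\rho_{ab}^{-2}),\ \log(2+\tau\rho_{ab}^2),\ \Lambda\}}{1+\tau\rho_{ab}^2}=O(1).\tag{$*$}$$
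*For every valid test there is a tuple $D\notin C^k$ such that the test rejects $D$ within $ML\tau/8$ rounds with probability at most $1/2$, while the informed test costs $O(L\tau)$.*

*Proof.* Take $\lceil L\rceil$ copies of each $P_a$. This tuple lies in $C^k$, so the test rejects it with probability at most $\delta$. In the first $ML\tau/8$ rounds, some crowd $i$, say a copy of $P_a$, is asked at most $\tau/8$ times in expectation.

Obtain $D$ by replacing this crowd with $P_a'$, for $r=\tau^{-1/2}$. By the chain rule, the KL divergence between the two transcripts of these rounds is at most $1/8$. By Pinsker's inequality, the rejection probability rises by at most $1/4$.

In $D$ we have $r/K\le g_i\le r$. For a copy $j$ of $P_b$ we have $|d_{ij}-\rho_{ab}|\le r$. So $t_i=\Theta(\tau)$ and $w_{ij}=\Theta(\tau/(1+\tau\rho_{ab}^2))$. It follows that $\lambda(w_{ij})$ is at most a constant times the numerator in $(*)$. Apply Lemma 7 with $q$ concentrated on $i$. ∎

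Call a test *universal* if it is valid and rejects every tuple outside $C^k$ with probability at least $3/4$. On the tuple of Lemma 12, a universal test costs at least $ML\tau/32$.

**Theorem 13.** *Suppose all points of $B$ are exposed. For every level $\tau$, every universal test has cost $\Omega(L\tau\,\mathrm{Div}_\tau(B)/\Lambda)$ on some tuple with $\mathrm{OPT}_C=O(L\tau)$.*

*Proof.* Let $v=\mathrm{Div}_\tau(B)$. Choose a list of points of $B$ on which the kernel $1/(1+\tau d^2)$ has average at most $2/v$. Draw $\lceil v/\Lambda\rceil$ points independently from this list. For each drawn point, the sum of the kernel over the other drawn points has mean at most $2/\Lambda$. So in some outcome at least half of the points have sum at most $4/\Lambda$. These points satisfy $(*)$. ∎

By Theorems 8 and 13, the price of not knowing the instance is $\mathrm{Div}_\tau(B)$, up to factors polylogarithmic in $\tau$.

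## 6 From diversity to the number of options

Say that $B$ has *dimension $p$* if it can be covered by $O(\rho^{-p})$ sets of diameter $\rho$ for each $\rho\le1$, and contains a bi-Lipschitz image of $[0,1]^p$ consisting of exposed points.

**Lemma 14.** *If $B$ has dimension $p$, then $R(\tau)=O(\pi_{p+2}(\tau))$. If $p\ge1$, there are $M=\Omega(\pi_{p+2}(\tau))$ points in the image of the cube that satisfy $(*)$. For $p=2$ this number is divided by $\Lambda$.*

*Proof.* For every distance $\rho$, summing over levels $s$ gives
$$\frac4{1+t\rho^2}\ge\sum_{s\le t}\frac st\,1\{\rho\le r_s\}.$$
In any list of points of $B$, a fraction $\Omega(s^{-p/2})$ of the ordered pairs are within distance $r_s$. This follows from the covering bound and Cauchy–Schwarz. Hence
$$\mathrm{Div}_t(B)=O\Big(t\Big/\sum_{s\le t}s^{1-p/2}\Big).$$
This is $O(1)$, $O(\sqrt t)$, $O(t/\log(2t))$ and $O(t)$ for $p=0$, $1$, $2$ and $p\ge3$, respectively. For $p=0$, use $\lambda\le\Lambda$. For $p\ge1$, use $\lambda(t)\le\log(2\tau/t)$; the resulting sum is dominated by its last term. This bounds $R(\tau)$.

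For the second claim, take a grid with $m$ points per side in the cube. For $p>3$, use a three-dimensional face and argue as for $p=3$. For each $h\le m$, there are $O(h^{p-1})$ grid points $h$ steps away from a given point, and they lie at distance $\Theta(h/m)$. Up to constants, the sum in $(*)$ is bounded as follows.

- For $p=1$ and $m=\lceil\sqrt\tau\rceil$, it is $1+\sum_h h^{-2}\log(2+h^2)=O(1)$.
- For $p=2$ and $m=\lceil\sqrt{\tau/(\Lambda\log\tau)}\rceil$, it is $1+\frac{\Lambda m^2}\tau\sum_{h\le m}\frac1h=O(1)$.
- For $p=3$ and $m=\lceil\tau^{1/3}\rceil$, it is $1+\frac{m^2}\tau\sum_{h\le m}\log(2+m^2/h^2)=O(1)$. ∎

*Proof of Theorem 1.* The boundary of $C_y$ is
$$B_y=\{P\in C_y:\ P(y)=P(z)\text{ for some }z\ne y\}.$$
We claim that it has dimension $n-2$. The isometry $P\mapsto\sqrt P$ maps it into $n-1$ unit spheres of dimension $n-2$, which gives the covering bound.

For the cube, fix $x\ne y$. Give each other option a probability in $[\frac1{10n},\frac1{5n}]$, and split the rest equally, so that $P(x)=P(y)=a\ge2/5$. All probabilities are bounded away from zero, so this parametrization is bi-Lipschitz. Let $P'$ move mass $\eta=r/10$ from $y$ to $x$. Then
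$$\mathrm{KL}(P,P')=-a\ln(1-\eta^2/a^2)\le5\eta^2\le r^2,$$
and $g(P')\ge\eta/\sqrt2\ge r/15$ by (4). So these points are exposed.

Part (a) now follows from (1), Theorem 8 and Lemma 14.

For (b), view a $\delta$-correct algorithm as a valid test for $C_y$, and apply Lemmas 14 and 12 with the perturbation above. The resulting tuple $D$ is an instance with correct answer $x$. Within $ML\tau/8$ rounds, the algorithm outputs an option other than $y$ with probability at most $1/2$, and outputs $y$ with probability at most $\delta$. So it costs $\Omega(ML\tau)$.

The informed test refutes $y$ at cost $O(L\tau)$. For $z\ne x,y$, every crowd is at distance at least $1/8$ from $C_z$, by (4). Repeating $\mathrm{Confirm}(j,64)$ on any one crowd therefore refutes $z$ at cost $O(L)$. Hence $\mathrm{OPT}(D)=O(L\tau)$. Rescaling $\tau$ by a constant completes the proof. ∎

By Lemma 6, for $\delta=1/16$ part (a) also holds against algorithms that need only be correct on random relabelings of $D$.

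**Gaussian arms.** Let $\mathcal P$ consist of the Gaussians with mean in $[-1,1]$ and variance in $[1,2]$. Let $C$ be those with mean at most $0$, and $B$ those with mean $0$. On this family, $d^2$ and KL are both comparable to the squared Euclidean distance between parameters. This gives (A2), and shows that $B$ has dimension $1$. Assumption (A1) follows from Bernstein's inequality for the first two empirical moments, with the estimates clipped to the parameter range. Assumption (A3) holds because, for fixed variances, $d$ increases with the difference of the means.

So the price of not knowing the instance, when testing whether some arm has positive mean, is $\Theta(\sqrt\tau)$. With a known common variance the boundary is a point, and the price is polylogarithmic.

## 7 Related work

The model is from [AAKS13], whose algorithms rank crowds, or mixtures of crowds, by their estimated gap. The case of two options is essentially the comparison of two experts studied by Saad, Verzelen and Carpentier [SVC23]. They prove high-probability bounds on the number of samples that match up to logarithmic factors. We include $n=2$ in Theorem 1 mainly for contrast.

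For a fixed instance and $\delta\to0$, one can typically match an oracle to first order [Che59, GK16]. Sandoval, Waudby-Smith and Jordan [SWJ26] and Imbens et al. [IMRRV26] study multi-armed tests of a global null, which is our refutation problem. The effect we study is invisible in the limit $\delta\to0$, where the search term $S(q)$ is negligible.

Order-oblivious instance optimality was introduced in [ABC17], and posed for best-arm identification by Chen and Li [CL16]. For unit-variance Gaussian arms, Yao, Zhao and Zhou [YZZ26] show that it holds up to an additive iterated-logarithm term. Searching for one good arm among many is studied in [JHR16, KJ20], with guarantees in terms of the means. Our doubling over random subsets of crowds follows that line of work. Our results show that one nuisance parameter can make the gap to the order-oblivious benchmark polynomial.

Exchanging two arms to prove a lower bound is a technique of Simchowitz, Jamieson and Recht [SJR17]. Lemma 4 is a version with no additive error, which matters when most crowds are never asked. In noiseless query complexity, Ben-Eliezer, Grossman and Naor [BGN23] show that an unlabeled copy of the input can give a polynomial advantage. Lemma 12 is in the same spirit.

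Our $\mathrm{Div}_t$ is a maximum diversity in the sense of Leinster and Meckes [LM16], for a particular similarity kernel. Rewarding novelty is a familiar idea in reinforcement learning [B+16]. We know of no earlier result that identifies such a capacity with an optimal competitive ratio.

## 8 Open questions

**The bandit survey problem.** For four options our bounds differ by a factor of $\log\log\tau$. We expect the lower bound to be the right one. We have not optimized the dependence on $n$, or the logarithms in Theorem 3. Theorem 11 does not cover scores that change with time, or Thompson sampling.

**Extended models.** With non-uniform costs, a crowd's cost partly reveals its identity, so the benchmark must be redefined. It would also be useful to know how many related microtasks a platform must see before it can approach the informed benchmark.

## Appendix: the assumptions from Section 1

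**Claim.** *For distributions on $n$ options, with $C=C_y$ and $B=B_y$, assumptions (A1)–(A3) hold for some $K\ge15$ that depends only on $n$. Moreover, for every option $x$,*
$$g(P)\ge\big(\sqrt{P(x)}-\sqrt{P(y)}\big)/\sqrt2.\tag{4}$$

*Proof.* The function $\sqrt{P(x)}-\sqrt{P(y)}$ is $\sqrt2$-Lipschitz in $d$ and nonpositive on $C_y$. This gives (4).

(A1). Let $X$ be the empirical distribution. The Chernoff bound and $\mathrm{KL}\ge d^2$ give
$$\Pr\big[N(\sqrt{X(z)}-\sqrt{P(z)})^2>u\big]\le2e^{-u}$$
for each option $z$. So $\Pr[d(X,P)>\rho]\le2n\,e^{-N\rho^2/n}$, and any $K\ge n(1+\ln 2n)$ suffices.

(A2). If $g=g(P)$ is zero, take $Q=P$. Otherwise let $Q_0$ be a nearest point of $C_y$, and let $Q\in C_y$ mix $Q_0$ with the uniform distribution, giving the latter weight $g^2/4$. Since $d^2$ is convex, $d(P,Q)^2\le2g^2$. Also $P(z)\le2Q_0(z)+2g^2\le8nQ(z)$ for every $z$. Therefore
$$\mathrm{KL}(P,Q)\le\sum_z\frac{(P(z)-Q(z))^2}{Q(z)}\le(1+\sqrt{8n})^2\,d(P,Q)^2\le2(1+\sqrt{8n})^2g^2 .$$

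(A3). Suppose a nearest point of $C_y$ to $P\notin C_y$ had $y$ as its unique mode. Mixing in a little of $P$ would keep it in $C_y$ and bring it closer to $P$, a contradiction. ∎
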